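# A Short Proof of the Sharp Bounds under the Distributionally Enhanced Marginal Sensitivity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu and Tan showed that the sharp bounds on mean potential outcomes under their distributionally enhanced marginal sensitivity model (deMSM) equal those under a marginal sensitivity model (MSM) with implied parameters. We give a short, self-contained proof. The implied MSM constraint says exactly that two linear combinations of the observed and counterfactual outcome distributions satisfy the outcome constraint of deMSM. Writing these combinations as mixtures over the confounder proves validity, and using them as the two strata of a binary confounder proves sharpness. No optimization over the confounder is needed. The argument also identifies every attainable counterfactual distribution and recovers the sharp bounds of the enhanced MSM.

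## 1 Introduction

Consider an observational study that records covariates $X$, a treatment $T\in\{0,1\}$ and a real outcome $Y$. Each unit has potential outcomes $(Y^0,Y^1)$, and consistency means that $Y=Y^T$ (Rubin, 1974). The targets are $\mu^t=E(Y^t)$ for $t=0,1$ and the average treatment effect (ATE) $\mu^1-\mu^0$.

When a confounder $U$ goes unmeasured, the data do not determine these targets. They can still be bounded once the strength of confounding is limited, as in the MSM of Tan (2006). The deMSM of Zhang, Xu and Tan (2025b) imposes two such limits, one on the relation of $U$ to the treatment and one on its relation to the outcome. Their main result, Proposition 1 of that paper, gives the sharp bounds on $\mu^1$. Its proof imports the solution of an optimization over the confounder from Zhang, Xu and Tan (2025a), which rests on a generalized Neyman–Pearson lemma. It then applies the known MSM bounds, and separately constructs and verifies an extremal distribution.

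Here we replace both the optimization over the confounder and that verification by one rearrangement of inequalities, displayed in (8). It shows that deMSM and the implied MSM allow exactly the same counterfactual distributions. The bounds then follow from a pointwise inequality. The entire proof is in Supplement Sections II.1 and II.2, and it invokes no result from the papers cited. It allows discrete, continuous and mixed outcomes, and covariate-dependent sensitivity parameters. The main device is adapted from differential privacy (Kairouz, Oh and Viswanath, 2015; Murtagh and Vadhan, 2016). Section 3.3 describes this and the other borrowed ideas.

## 2 Notations and related models

Let $P$ be the distribution of $(Y,T,X)$, with $E|Y|<\infty$ and $0<P(T=1\mid X)<1$. A distribution $Q$ of $(Y^0,Y^1,T,X,U)$ is *compatible* if it gives $(Y^T,T,X)$ the distribution $P$. The variables $X$ and $U$ take values in standard Borel spaces, and the space for $U$ may vary with $Q$. A sensitivity model is a set of compatible distributions.

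We condition on $X$ throughout and usually omit it from the notation. Conditional statements hold for almost every $X$. Write

$$
\begin{aligned}
F&=P(Y\in\cdot\mid T=1,X), & G&=Q(Y^1\in\cdot\mid T=0,X),\\
H_t&=Q(U\in\cdot\mid T=t,X), & K_u&=Q(Y^1\in\cdot\mid U=u,X),
\end{aligned}
$$

and $m=\int y\,dF$. The data determine $F$, whereas $G$ is counterfactual. For measures, $A\le B$ means $A(S)\le B(S)$ for all measurable $S$. A density ratio bound $dA/dB\in[l_1,l_2]$ is then the same as $l_1B\le A\le l_2B$. Sensitivity parameters are finite measurable functions of $X$, and Supplement Section II.3 treats an infinite upper limit.

For $0\le\Lambda_1\le1\le\Lambda_2$, the MSM requires $\Lambda_1F\le G\le\Lambda_2F$. Its version with an explicit confounder (Dorn and Guo, 2023) requires

$$
(Y^0,Y^1)\perp T\mid X,U, \tag{1}
$$

$$
\Lambda_1H_1\le H_0\le\Lambda_2H_1. \tag{2}
$$

The enhanced MSM (eMSM) of Zhang, Xu and Tan (2025a) adds to (1)–(2) a restriction on means, with parameters $\Delta_1,\Delta_2\ge0$:

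$$
-\Delta_1\le\int y\,dK_u-m\le\Delta_2\quad\text{for almost every }u. \tag{3}
$$

Under a compatible $Q$, the counterfactual mean $\nu^1(X)=E_Q(Y^1\mid T=0,X)$ and the mean $\mu^1=E_Q(Y^1)$ satisfy

$$
\nu^1(X)=\int y\,dG,\qquad \mu^1=E\{TY+(1-T)\nu^1(X)\}. \tag{4}
$$

Their sharp bounds are their infima and suprema over the model, marked by superscripts $-$ and $+$. Statements about $\mu^t$ presuppose that this mean exists in the model. The bounds involve the check function and its minimized expectation,

$$
\rho_\gamma(y,q)=\gamma(y-q)_++(1-\gamma)(q-y)_+,\qquad R(\gamma)=\inf_{q\in\mathbb R}\int\rho_\gamma(y,q)\,dF(y).
$$

For $0<\gamma<1$, the minimizers are the $\gamma$-quantiles of $F$. In the notation of Zhang, Xu and Tan (2025b), $R(\gamma)$ is $E(\rho^*_{1,\gamma}\mid T=1,X)$.

## 3 Sensitivity model and bounds

### 3.1 Counterfactual distributions under deMSM

For $0\le\Gamma_1\le1\le\Gamma_2$, the deMSM consists of the compatible $Q$ that satisfy (1), (2) and

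$$
\Gamma_1F\le K_u\le\Gamma_2F\quad\text{for almost every }u. \tag{5}
$$

Put $a=1-\Lambda_1$ and $b=\Lambda_2-1$. The implied parameters of Zhang, Xu and Tan (2025b) are

$$
\begin{aligned}
\bar\Lambda_1&=1-\min\{a(1-\Gamma_1),\ b(\Gamma_2-1)\},\\
\bar\Lambda_2&=1+\min\{a(\Gamma_2-1),\ b(1-\Gamma_1)\}.
\end{aligned}\tag{6}
$$

They proved the "only if" part of the next statement, and realized the distributions $G$ that have extreme means. It turns out to be easier to realize every $G$ at once.

**Proposition 1 (Identified set).** *A conditional probability distribution $G$ is the distribution of $Y^1$ given $(T=0,X)$ under some $Q$ in deMSM if and only if*

$$
\bar\Lambda_1F\le G\le\bar\Lambda_2F. \tag{7}
$$

*In that case $U$ can be taken to be binary.*

The proof, in Supplement Section II.1, rewrites (7) as

$$
a\Gamma_1F\le G-\Lambda_1F\le a\Gamma_2F,\qquad
b\Gamma_1F\le\Lambda_2F-G\le b\Gamma_2F. \tag{8}
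$$

For $a,b>0$, this is the outcome constraint (5) imposed on $(G-\Lambda_1F)/a$ and $(\Lambda_2F-G)/b$. The four products in (6) correspond to the four inequalities in (8).

### 3.2 Population sharp bounds

Let $\bar\tau=(\bar\Lambda_2-1)/(\bar\Lambda_2-\bar\Lambda_1)$, with $\bar\tau=1/2$ if the denominator vanishes. The following is the main result of Zhang, Xu and Tan (2025b). We prove it in Supplement Section II.2.

**Proposition 2 (Sharp bounds).** *Under deMSM,*

$$
\nu^{1-}(X)=m-(\bar\Lambda_2-\bar\Lambda_1)R(1-\bar\tau),\qquad
\nu^{1+}(X)=m+(\bar\Lambda_2-\bar\Lambda_1)R(\bar\tau),
$$

*and $\mu^{1\pm}=E\{TY+(1-T)\nu^{1\pm}(X)\}$. For each sign, a single $Q$ in the model attains $\mu^{1\pm}$ and attains $\nu^{1\pm}(X)$ for almost every $X$.*

Three further conclusions follow from Proposition 1 and its proof. First, deMSM and the implied MSM give the same sharp bounds for every functional of the distribution of $Y^1$, including its quantiles.

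Second, (6) is unchanged when $(\Lambda_1,\Lambda_2)$ and $(\Gamma_1,\Gamma_2)$ are exchanged. The symmetry that Zhang, Xu and Tan found for the bounds therefore holds for the whole identified set.

Third, the distribution of $(T,U)$ in our construction does not depend on $G$, and the same confounder serves for $Y^0$. This gives simultaneous sharpness and the sharp ATE bounds, stated in Supplement Section I.

### 3.3 Comparison with earlier arguments

The only earlier proof of Proposition 2 known to us is that of Zhang, Xu and Tan (2025b). The two proofs compare as follows.

| Step | Earlier proof | Present proof |
|---|---|---|
| deMSM implies (7) | For each $y$, optimize over the distribution of $U$ and two density ratios, using the eMSM solution | Integrate (5) against two nonnegative measures |
| The construction satisfies (5) | Truncate $\Gamma_1,\Gamma_2$, define one stratum piecewise, solve for the other and bound its density | This is (8) |
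| The construction gives the desired $G$ | Compute the induced density ratio on each side of a quantile and match it to (6) | One linear identity |
| Optimize the mean over (7) | Cite the MSM solution | Prove it by a pointwise inequality |

Several ingredients are known. Our distribution of the binary $U$ given $T$ is the one used by Zhang, Xu and Tan (2025b). At the maximizing $G$, our two outcome distributions also agree with theirs away from the quantile.

Writing two distributions with a bounded likelihood ratio as mixtures of the same two components is the randomized-response reduction of Kairouz, Oh and Viswanath (2015). For $\Lambda_1=\Lambda_2^{-1}$, the explicit components appear in the proof of Lemma 3.5 of Murtagh and Vadhan (2016). Our observation is that these components inherit the outcome constraint, and that the inherited constraint is exactly (7).

The necessity of (7) could also be deduced, one $y$ at a time, from the covariance inequality of Hössjer and Sjölander (2022, Theorem 1), which is itself proved by a reduction to binary variables. That route would leave sharpness to be proved separately. Finally, our last step is the usual quantile-threshold argument for the MSM bounds of Dorn and Guo (2023) and Tan (2024), written out in full.

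## 4 Implications about eMSM

The mean constraint (3), like (5), is preserved under mixing. The same argument therefore recovers the eMSM bound of Zhang, Xu and Tan (2025a), the work on which the earlier deMSM proof depends. Define $\tau$ from $(\Lambda_1,\Lambda_2)$ as $\bar\tau$ is defined from $(\bar\Lambda_1,\bar\Lambda_2)$. Under eMSM,

$$
\nu^{1+}(X)=m+\min\{b\Delta_1,\ a\Delta_2,\ (\Lambda_2-\Lambda_1)R(\tau)\}. \tag{9}
$$

The lower bound follows by changing the sign of the outcome. Supplement Section II.4 proves (9), which is not used elsewhere in this paper.

## References

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118:2645–2657.

Hössjer, O. and Sjölander, A. (2022). Sharp lower and upper bounds for the covariance of bounded random variables. *Statistics & Probability Letters*, 182:109323. arXiv:2106.10037.

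Kairouz, P., Oh, S., and Viswanath, P. (2015). The composition theorem for differential privacy. *Proceedings of the 32nd International Conference on Machine Learning*.

Murtagh, J. and Vadhan, S. (2016). The complexity of computing the optimal composition of differential privacy. *Theory of Cryptography Conference*. Numbering as in arXiv:1507.03113.

Rubin, D. B. (1974). Estimating causal effects of treatments in randomized and nonrandomized studies. *Journal of Educational Psychology*, 66:688–701.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101:1619–1637.

Tan, Z. (2024). Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation. *Journal of the Royal Statistical Society, Series B*, 86:1339–1363.

Zhang, Y., Xu, W., and Tan, Z. (2025a). Enhanced marginal sensitivity model and bounds. arXiv:2504.08301.

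Zhang, Y., Xu, W., and Tan, Z. (2025b). Distributionally enhanced marginal sensitivity model and bounds. arXiv preprint, May 2025.

---

# Supplementary Material

## I Additional deMSM bounds

Let $F'$, $G'$ and $K'_u$ be the distributions of $Y$ given $T=0$, of $Y^0$ given $T=1$, and of $Y^0$ given $U=u$, all conditional on $X$. For $0\le\Gamma_1'\le1\le\Gamma_2'$, the *complete* deMSM adds the constraint $\Gamma_1'F'\le K_u'\le\Gamma_2'F'$ to (1), (2) and (5).

For this extension only, assume $\Lambda_1>0$, as the formulas of Zhang, Xu and Tan (2025b) for $\mu^0$ require. Define $(\bar\Lambda_1',\bar\Lambda_2')$ by (6), with $(\Lambda_2^{-1},\Lambda_1^{-1},\Gamma_1',\Gamma_2')$ in place of $(\Lambda_1,\Lambda_2,\Gamma_1,\Gamma_2)$.

**Proposition S1 (Simultaneous sharpness).** *A pair of conditional probability distributions $(G,G')$ arises from some $Q$ in the complete deMSM if and only if*

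$$
\bar\Lambda_1F\le G\le\bar\Lambda_2F\quad\text{and}\quad\bar\Lambda_1'F'\le G'\le\bar\Lambda_2'F'.
$$

*Hence the bounds $\mu^{1\pm}$ are unchanged, and $\mu^{0\pm}$ are given by Proposition 2 with primed quantities and the treatment labels exchanged. The sharp bounds on ATE are $\mu^{1-}-\mu^{0+}$ and $\mu^{1+}-\mu^{0-}$.*

## II Proofs of main results

### II.1 Proof of Proposition 1

**Equivalence of (7) and (8).** Subtracting $aF$ from the first chain in (8) and $bF$ from the second gives

$$
-a(1-\Gamma_1)F\le G-F\le a(\Gamma_2-1)F,\qquad
-b(1-\Gamma_1)F\le F-G\le b(\Gamma_2-1)F.
$$

By (6), these inequalities together are (7).

**Necessity.** Let $Q$ belong to deMSM. By (1) and compatibility,

$$
\int K_u\,dH_1(u)=F,\qquad\int K_u\,dH_0(u)=G. \tag{S1}
$$

By (2), the measures $H_0-\Lambda_1H_1$ and $\Lambda_2H_1-H_0$ are nonnegative. Their total masses are $a$ and $b$. Integrating (5) against each of them gives (8).

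**Sufficiency.** Let $G$ satisfy (8). Where $ab=0$, (8) forces $G=F$, and we take $U=0$ and $K_0=F$. Elsewhere, define a binary $U$ by the following table.

| | $K_u$ | $H_1\{u\}$ | $H_0\{u\}$ |
|---|---|---|---|
| $u=1$ | $(G-\Lambda_1F)/a$ | $a/(a+b)$ | $\Lambda_2a/(a+b)$ |
| $u=0$ | $(\Lambda_2F-G)/b$ | $b/(a+b)$ | $\Lambda_1b/(a+b)$ |

Both $K_u$ have mass one, so by (8) they are probability distributions satisfying (5). Since $a+b=\Lambda_2-\Lambda_1$,

$$
aK_1+bK_0=(a+b)F,\qquad\Lambda_2aK_1+\Lambda_1bK_0=(a+b)G.
$$

This is (S1). Taking total masses shows that $H_1$ and $H_0$ are probability distributions, and (2) can be read from the table.

All these quantities are measurable in $X$. Draw $(X,T)$ from $P$ and $U$ from $H_T$. Then, independently of each other, draw $Y^1$ from $K_U$ and $Y^0$ from $P(Y\in\cdot\mid T=0,X)$. The last two draws do not use $T$, so (1) holds. By (S1), the resulting $Q$ is compatible and has counterfactual distribution $G$. ∎

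### II.2 Proof of Proposition 2

By Proposition 1, it suffices to optimize $\int y\,dG$ over (7). Each minimum in (6) vanishes exactly when one of $a$, $b$, $1-\Gamma_1$, $\Gamma_2-1$ does. In that case $G=F$ and both bounds equal $m$. Otherwise $\bar\Lambda_1<1<\bar\Lambda_2$, so $0<\bar\tau<1$.

**Upper bound.** Write $dG=w\,dF$, where $\bar\Lambda_1\le w\le\bar\Lambda_2$ and $\int w\,dF=1$. For every real $q$,

$$
(y-q)\{w(y)-1\}\le(\bar\Lambda_2-1)(y-q)_++(1-\bar\Lambda_1)(q-y)_+
=(\bar\Lambda_2-\bar\Lambda_1)\rho_{\bar\tau}(y,q). \tag{S2}
$$

The left side has $F$-integral $\int y\,dG-m$. Integrating and minimizing over $q$ gives $\int y\,dG\le m+(\bar\Lambda_2-\bar\Lambda_1)R(\bar\tau)$.

**Attainment.** Let $q$ be the smallest $\bar\tau$-quantile of $F$, so that $F(q,\infty)\le1-\bar\tau\le F[q,\infty)$. Choose $\theta\in[0,1]$ with $F(q,\infty)+\theta F\{q\}=1-\bar\tau$, taking $\theta=0$ if $F\{q\}=0$. Then

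$$
w(y)=\bar\Lambda_1+(\bar\Lambda_2-\bar\Lambda_1)\big(\mathbf 1\{y>q\}+\theta\,\mathbf 1\{y=q\}\big)
$$

lies in $[\bar\Lambda_1,\bar\Lambda_2]$, has $F$-integral one, and gives equality in (S2) for every $y$. It therefore attains the upper bound. Both $q$ and $\theta$ are measurable in $X$, so Proposition 1 supplies a single $Q$ that attains the bound for almost every $X$.

The lower bound follows by applying this argument to $-Y$, because $\rho_{\bar\tau}(-y,-q)=\rho_{1-\bar\tau}(y,q)$. The bounds on $\mu^1$ follow from (4). ∎

### II.3 Proofs of the extensions

**Proof of Proposition S1.** Constraint (2) is equivalent to $\Lambda_2^{-1}H_0\le H_1\le\Lambda_1^{-1}H_0$. Proposition 1 therefore applies to $Y^0$ with the treatment labels exchanged, which gives necessity.

For sufficiency, carry out the construction of Section II.1 once for $G$ and once, with the labels exchanged, for $G'$. Where $ab=0$, both constructions use a constant $U$. Elsewhere, both use a binary $U$ for which $dH_0/dH_1$ takes the values $\Lambda_2$ and $\Lambda_1$. These values determine $H_1$ and $H_0$ up to the names of the two points, because $p\Lambda_2+(1-p)\Lambda_1=1$ has a unique solution $p$.

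After renaming, the two constructions thus share the distribution of $(X,T,U)$. Given these variables, draw $Y^1$ from $K_U$ and $Y^0$ from $K_U'$ independently. The resulting $Q$ belongs to the complete deMSM and yields $(G,G')$. Since $G$ and $G'$ can be chosen separately, the stated bounds follow from Section II.2. ∎

**An infinite upper limit.** Propositions 1 and 2 remain true if one of $\Lambda_2,\Gamma_2$ is infinite. This means that the corresponding density ratio has no upper limit, and we read $0\cdot\infty=0$ in (6).

If one of $a$, $b$, $1-\Gamma_1$, $\Gamma_2-1$ is zero, then $H_0=H_1$ or $K_u=F$. So $G=F$, which a constant $U$ realizes. Otherwise, the minima in (6) select the two finite products. These come from the inequalities in (8) that do not involve the infinite parameter, so necessity holds as before. For sufficiency, replace the infinite parameter by a finite function of $X$ large enough to leave (6) unchanged. Section II.2 then applies as written.

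### II.4 Proof related to eMSM

**Proof of (9).** If $ab=0$, then (2) gives $H_0=H_1$, and both sides of (9) equal $m$. Suppose that $ab>0$, and put $D=\int y\,dG-m$. Integrating $K_u\ge0$ and (3) against $H_0-\Lambda_1H_1$ and $\Lambda_2H_1-H_0$ gives

$$
\Lambda_1F\le G\le\Lambda_2F,\qquad D\le a\Delta_2,\qquad D\le b\Delta_1.
$$

By the calculation in Section II.2, the largest $D$ allowed by the first condition is $(\Lambda_2-\Lambda_1)R(\tau)$. Hence $D$ is at most the minimum in (9), which we call $D^*$.

For attainment, mix the maximizer from that calculation with $F$ to obtain a $G$ with $\Lambda_1F\le G\le\Lambda_2F$ and $D=D^*\ge0$. Apply the construction of Section II.1 to this $G$. Then $K_1$ and $K_0$ are probability distributions with means $m+D^*/a$ and $m-D^*/b$. Both means satisfy (3), so the resulting $Q$ belongs to eMSM and attains (9). ∎
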